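# Near-Optimal Relaxed Scheduling for Belief Propagation on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of belief propagation depends heavily on the order in which messages are updated. Priority rules such as residual belief propagation choose this order greedily, and relaxed schedulers let them run on many processors. On graphs with cycles, however, it has not been known how such rules compare with the best possible order, or whether that order can be parallelized.

We give a local priority rule that is near-optimal for every ferromagnetic Ising model with bounded couplings and nonnegative fields, on every graph. Suppose the graph has $m$ edges, some schedule reaches error $(\varepsilon/m)^{O(1)}$ with $W$ updates, and some other schedule does so in $D$ parallel rounds. Then the rule reaches error $\varepsilon$ with $\tilde O(m+W+qD)$ updates under any $q$-relaxed scheduler, without knowing $W$ or $D$. For general pairwise models, the rule yields schedules that are near-optimal in the worst case over models with the given graph and edge strengths, whenever these strengths guarantee a unique fixed point. In contrast, both residual and synchronous belief propagation can exceed the optimum by a nearly linear factor.

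## 1 Introduction

*Belief propagation* is a standard method for approximate inference on graphical models. It stores one message for each direction of each edge, and recomputes messages from their neighbors until they stop changing. The algorithm leaves the order of these updates open, and this *schedule* can change the running time by orders of magnitude.

**Scheduling belief propagation.** Two goals compete in the choice of a schedule. The synchronous schedule takes few parallel rounds, but spends most of its updates on messages that have already settled. *Residual belief propagation* [7] always updates the message that would change most, which saves updates but serializes the computation.

Aksenov, Alistarh and Korhonen [1] showed experimentally that a *relaxed scheduler*, which follows the priorities only approximately, can serve both goals. Their analysis covers trees, and includes a tree on which relaxation removes all parallel speedup. They point out the difficulty of designing better priorities for general graphs, and ask for a framework that applies to more instances.

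Behind this is a basic question: *can a local priority rule, run in parallel, compete with the best schedule for the instance at hand?* That schedule may use full knowledge of the model. It may sweep along paths, work in bursts, or collect many small changes before passing them on.

**Our contributions.** We answer this question positively for ferromagnetic models. The *balanced* priority of a message is its squared residual, multiplied by the ratio between the recent changes of the reverse message and of the message itself.

- On every graph, the balanced rule matches the least work and the least depth of any schedule at the same time, up to polylogarithmic factors and a polynomial change in accuracy (Theorem 1). This holds under adversarial relaxation, and needs no bound on degrees and no contraction condition. Away from criticality, the change in accuracy disappears for small $\varepsilon$ (Corollary 7).
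- For pairwise models with arbitrary finite domains and positive factors, the rule gives a near-optimal schedule for each graph with given edge strengths, whenever those strengths force a unique fixed point (Theorem 8).
- A new rule is needed. On some bounded-degree models with $\Theta(n)$ edges, it uses $\tilde O(n)$ updates, while exact residual and synchronous belief propagation use $\Omega(n^{2-\alpha})$, for any fixed $\alpha>0$ (Theorem 9).

**Proof overview.** The main difficulty is to prove a lower bound against all schedules. We encode the error of a state as a flow along non-backtracking walks, and show that these walks forget their direction after polylogarithmically many steps. Together with an energy identity, this forces every schedule to update heavily loaded edges often. The same fact shows that the ratio in the balanced priority is a good enough estimate of the importance of a message.

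## 2 Preliminaries and Related Work

### 2.1 Belief propagation

Let $G=(V,E)$ have $m$ edges and no isolated nodes. A *ferromagnetic Ising model* is a distribution on $\{-1,1\}^V$ of the form
$$\Pr[X=x]\propto\exp\Big(\sum_{\{i,j\}\in E}J_{ij}x_ix_j+\sum_i b_ix_i\Big),\qquad 0<J_{ij}\le\beta,\quad b_i\ge0 .$$
Put $\theta_e=\tanh J_e$ and $\theta=\tanh\beta$. Throughout, the positive constants $c,C$, and those hidden in asymptotic notation, depend only on $\beta$.

We index messages by directed edges $e=(i\to j)$ and write $\bar e=(j\to i)$. Message $e$ is proportional to $\exp(u_ex_j)$, and updating it sets $u_e\gets F_e(u)$, where
$$F_e(u)=f_e(h_e(u)),\qquad h_e(u)=b_i+\sum_{k\in N(i)\setminus\{j\}}u_{k\to i},\qquad f_e(h)=\operatorname{artanh}(\theta_e\tanh h).$$
On $[0,\infty)$, the function $f_e$ is increasing and concave, and
$$f_e'(h)=\frac{\sinh 2J_e}{\cosh 2J_e+\cosh 2h}=\theta_e-(\theta_e^{-1}-\theta_e)\sinh^2f_e(h). \tag{1}$$
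The *residual* of $e$ is $r_e(u)=u_e-F_e(u)$.

We start from $u=J$, the all-ones initialization. Since $F$ is monotone, $F^t(J)$ decreases to the largest fixed point $u^*\ge0$. Koehler [12], building on Dembo and Montanari [6], showed that this fixed point is a global optimum of the Bethe approximation.

Call a state *feasible* if $u^*\le F(u)\le u\le J$. Its *error* is $\|u-u^*\|_\infty$. Monotonicity gives three facts that we use freely.

1. Full or partial updates preserve feasibility.
2. Lowering the starting state lowers the result of any sequence of updates.
3. From a feasible state, adding updates, or serializing simultaneous ones, can only lower the result.

A *schedule* is a finite sequence of rounds, each of which updates a set of messages simultaneously. Its *work* is the number of updates and its *depth* is the number of rounds. Let $W(\varepsilon)$ and $D(\varepsilon)$ be the least work and the least depth of a schedule that takes $J$ to error at most $\varepsilon$. The two minima may be attained by different schedules. With $p$ updates per round, every schedule needs at least $\max\{W(\varepsilon)/p,\,D(\varepsilon)\}$ rounds.

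### 2.2 Asynchronous belief propagation

Elidan, McGraw and Koller [7] introduced residual scheduling and analyzed asynchronous updates under a max-norm contraction. Later rules estimate the residual [15], discount it by the number of past updates [11], or weight it by its estimated influence on a query [4]. The balanced priority shares the idea of importance weighting with [4]. To our knowledge, none of these rules has been shown to compete with the best schedule on general graphs.

Lower bounds against all update orders are known for linear diffusion. Florescu, Peres and Rácz [8] study the least number of moves needed to spread mass on several graph families, including lattices, where a greedy rule is optimal up to constants. Belief propagation is nonlinear, and its linearization is a non-backtracking walk, which is not reversible.

Our analysis uses four earlier ideas. These are the monotonicity of the dual Bethe functional [12], the symmetric form of linearized belief propagation at a fixed point [16], the non-backtracking form of detailed balance (see, e.g., [13]), and the entropy method for comparing walks from nearby starting points [3]. We prove the versions that we need.

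### 2.3 Parallel belief propagation

Gonzalez, Low and Guestrin [9] proposed residual splash and proved that it parallelizes optimally on chains. Aksenov et al. [1] analyze relaxed residual belief propagation on single-source trees with $n$ nodes and height $H$. They prove a bound of $n+O(q^2H)$ updates for identical edge factors, and give a tree on which $\Omega(qn)$ updates are possible.

## 3 Relaxed Balanced Belief Propagation

### 3.1 Relaxed scheduling

We use the relaxed scheduler model of [1, Section 3.1]; see also [2]. The scheduler holds all messages with their priorities. In each step it returns one message, which is updated and reinserted.

A message suffers an *inversion* when the scheduler returns a message of strictly lower priority. A *$q$-relaxed* scheduler, for $q\ge1$, lets each message suffer at most $q$ inversions before returning it, and is otherwise adversarial. The model in [1] also bounds the rank of the returned message, but we do not need that property.

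### 3.2 Balanced priorities

Given a target error $\varepsilon\in(0,1)$, set
$$\eta=c_0(\varepsilon/m)^7,\qquad L=\log(1/\eta),\qquad \ell=\lceil C_0L\rceil,\qquad \kappa=\ell^{-3},$$
where $c_0$ is a small and $C_0$ a large constant.

The algorithm runs in *epochs*. The first $\ell$ epochs have $2m$ steps each, and the length doubles after every $\ell$ epochs. Let $u^\circ$ be the state at the start of the current epoch, and $u$ the current state. The *accumulated change* of $e$ is
$$A_e=u^\circ_e-F_e(u)+\eta\theta_e,$$
and its priority is
$$\operatorname{prio}(e)=\begin{cases}\infty&\text{if } r_e>\kappa A_e,\\[2pt] \dfrac{r_e^2}{\theta_e}\cdot\dfrac{A_{\bar e}}{A_e}&\text{otherwise.}\end{cases}$$

When other messages are updated, $r_e$ and $A_e\ge r_e$ grow by the same amount, and $A_{\bar e}$ does not decrease. So within an epoch, a priority falls only when its own message is updated, as the framework of [1] requires. An update of $i\to j$ changes $O(\deg j)$ priorities, as in residual belief propagation. All priorities are recomputed once per epoch.

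### 3.3 Parallel implementation

The *batch version* for $p\le 2m$ processors simultaneously updates the $p$ messages of highest priority in each round. An epoch of length $\Lambda$ then consists of $\lceil\Lambda/p\rceil$ rounds. Our main result covers both versions.

**Theorem 1.** *Consider any ferromagnetic Ising model, and let $W=2m+W(\eta)$ and $D=1+D(\eta)$. Under every $q$-relaxed scheduler, balanced belief propagation has error at most $\varepsilon$ after*
$$O\big(L^6\,W+L^4\,qD\big)$$
*updates, where $L=O(\log(2m/\varepsilon))$. The batch version has error at most $\varepsilon$ after $O(L^6W/p+L^4D)$ rounds.*

## 4 Dynamics of Relaxed Belief Propagation on General Graphs

### 4.1 Analytical model

Fix a feasible state $u$, and let $y=u-u^*$. Our potential pairs each residual with the error of the reverse message:
$$S=S(u)=\sum_e\frac{r_e(u)\,y_{\bar e}}{\theta_e},\qquad \hat S=S+\eta m^2 .$$
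Since $r_e\le y_e\le C\theta_e$, we always have $S\le Cm$. For $e=(i\to j)$, let $Y_e=\sum_{k\in N(i)\setminus\{j\}}y_{k\to i}$.

The first lemma says that $y$ solves a symmetric linear system, up to defects whose weighted sum is $O(S)$.

**Lemma 2.** *There are weights $\omega_i>0$ and $w_e=w_{\bar e}$, with $c\le w_e\theta_e\le1$, for which the following holds. For $e=(i\to j)$, put $d_e=y_e-(\omega_i/w_e)Y_e$. Then:*

*(a) $\omega_i/w_e\le f_e'(h_e(u))\le\theta$, and $\sqrt{\omega_j}\sum_k y_{k\to j}\le1$;*

*(b) $d_e\ge c\,y_e^3$;*

*(c) $\sum_e w_ey_{\bar e}d_e\le CS$.*

*Proof. The weights.* Write $h_e,F_e,r_e$ for the values at $u$. Put $t_e=\tanh h_e$ and $x_i=b_i+\sum_ku_{k\to i}$, and define
$$\omega_i=\operatorname{sech}^2x_i,\qquad w_e=\frac{\operatorname{sech}^2(h_e+F_{\bar e})}{f_e'(h_e)}=\frac{(1-\theta_e^2t_e^2)(1-\theta_e^2t_{\bar e}^2)}{\theta_e(1+\theta_et_et_{\bar e})^2}.$$
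The last expression is symmetric and has the stated size. Since $x_i=h_e+F_{\bar e}+r_{\bar e}$,
$$(1-2r_{\bar e})f_e'(h_e)\le\omega_i/w_e\le f_e'(h_e). \tag{2}$$
Also $\sum_ky_{k\to j}\le x_j$ and $x_j\operatorname{sech}x_j\le1$. This proves (a).

*Lower bound on the defect.* Let $h_e^*=h_e(u^*)=h_e-Y_e$, and set
$$B_e=F_e-u_e^*-f_e'(h_e)Y_e=\int_{h_e^*}^{h_e}\big(f_e'(s)-f_e'(h_e)\big)ds=\int_{h_e^*}^{h_e}(s-h_e^*)\,|f_e''(s)|\,ds .$$
By (2) and $f_e'(h_e)Y_e\le y_e$,
$$r_e+B_e\le d_e\le r_e+B_e+2r_{\bar e}y_e. \tag{3}$$
By (1), we have $f_e'(s)-f_e'(h_e)\ge c(F_e-f_e(s))^2$ and $f_e'\le1$. Hence $B_e\ge c(F_e-u_e^*)^3$. Since $y_e=r_e+(F_e-u_e^*)$ and $r_e\le\beta$, part (b) follows.

*Upper bound on the defect.* For $0\le v\le J$, consider the dual Bethe functional
$$\Phi(v)=\sum_i\log\cosh\Big(b_i+\sum_kv_{k\to i}\Big)-\sum_{\{e,\bar e\}}\log\big(\cosh v_e\cosh v_{\bar e}+\theta_e^{-1}\sinh v_e\sinh v_{\bar e}\big).$$
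Put $a=\tanh v_e$, $t=\theta_e^{-1}\tanh F_{\bar e}(v)$ and $t'=\theta_e^{-1}\tanh v_{\bar e}$, so that $t,t'\in[0,1]$. Then
$$\frac{\partial\Phi}{\partial v_e}=\frac{(1-a^2)(t-t')}{(1+at)(1+at')}=-\xi_e(v)\,\frac{r_{\bar e}(v)}{\theta_e},\qquad c\le\xi_e(v)\le1 .$$
So single updates from feasible states do not decrease $\Phi$. Round-robin updates from $u$ converge to $u^*$, which gives $\Phi(u)\le\Phi(u^*)$.

Now follow the straight segment $u^*+sy$ instead. On it, $r_e(u^*+sy)=s\,r_e-\gamma_e(s)$, where
$$\gamma_e(s)=F_e(u^*+sy)-(1-s)F_e(u^*)-sF_e(u)\ge0$$
by concavity. Integrating the gradient along the segment gives
$$0\le\Phi(u^*)-\Phi(u)\le\frac S2-c\sum_e\frac{y_{\bar e}}{\theta_e}\int_0^1\gamma_e(s)\,ds. \tag{4}$$
For $Y_e>0$, the error formula for the trapezoid rule is
$$\int_0^1\gamma_e(s)\,ds=\frac1{2Y_e}\int_{h_e^*}^{h_e}(s-h_e^*)(h_e-s)\,|f_e''(s)|\,ds .$$
By (1), $|f_e''(s)|$ is within constant factors of $\theta_e\tanh(2s)/\cosh(2s)$. Thus $|f_e''(s)|\le C|f_e''(s')|$ whenever $s/2\le s'\le s$. Substituting $s'=(s+h_e^*)/2$ in the last formula for $B_e$ shows that $B_e\le C\int_0^1\gamma_e$.

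By (4), we get $\sum_ey_{\bar e}B_e/\theta_e\le CS$. Together with (3) and $y_{\bar e}\le\beta$, this proves (c). ∎

**The error flow.** Define the *load* $\pi_e=w_ey_ey_{\bar e}\le C$ and the *source* $\nu_e=w_ey_{\bar e}d_e$. Define a flow between messages by
$$Q(k\to j,\ j\to l)=\omega_j\,y_{k\to j}\,y_{l\to j}\quad(k\ne l),\qquad Q(\bar e,e)=\nu_e,$$
and $Q=0$ otherwise.

The total flow into $e$ is $\pi_e$, by the definition of $d_e$. The flow has the *reversal symmetry* $Q(e',e)=Q(\bar e,\bar e')$, so the total flow out of $e$ is also $\pi_e$.

For functions $g$ on the messages of positive load, put
$$(Pg)_e=\frac1{\pi_e}\sum_{e'}Q(e',e)g_{e'},\qquad\|g\|=\sum_e\pi_e|g_e| .$$
The matrix $P$ is stochastic, with stationary measure $\pi$. In particular, $(I-P)g$ has $\pi$-mean zero.

**Lemma 3.** *Let $v\le u$ be feasible, and let $g_e=(u_e-v_e)/y_e\in[0,1]$. Then*
$$\pi_e\,((I-P)g)_e+w_ey_{\bar e}\,r_e(v)\le\nu_e .$$
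*Consequently, $\|(I-P)g\|\le CS(u)$ and $S(v)\le CS(u)$.*

*Proof.* Let $a=u-v$ and $e=(i\to j)$. By concavity and Lemma 2(a),
$$F_e(v)-u^*_e\ge\frac{\omega_i}{w_e}\sum_{k\ne j}(y-a)_{k\to i}.$$
Therefore $r_e(v)\le d_e-a_e+(\omega_i/w_e)\sum_{k\ne j}a_{k\to i}$. Multiplying by $w_ey_{\bar e}$ and using $Q(\bar e,e)g_{\bar e}\ge0$ gives the inequality.

Since $(I-P)g$ has mean zero, it follows that $\|(I-P)g\|\le2\sum_e\nu_e$ and $\sum_ew_ey_{\bar e}r_e(v)\le\sum_e\nu_e$. Messages of load zero contribute nothing to the latter sum, because $r_e(v)\le y_e$. Now use Lemma 2(c) and $v-u^*\le y$. ∎

### 4.2 The error flow forgets its direction

A function that changes little under $P$ must take comparable values on the two directions of a typical edge.

**Lemma 4.** *For every $g$ with values in $[0,1]$,*
$$\sum_e\pi_e\,(g_e-2g_{\bar e})_+\le CL^3\,\|(I-P)g\|+C\eta m .$$

*Proof.* Let $\mathcal E(g)=\sum_{e',e}Q(e',e)(g_{e'}-g_e)^2$. We first prove that every $\delta$ with $\delta_{\bar e}=-\delta_e$ and $|\delta_e|\le1$ satisfies
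$$\sum_e\pi_e\delta_e^2\le CL^2\mathcal E(\delta)+C\eta m. \tag{5}$$

Extend $\delta$ by zero to messages of load zero. At a node $j$, abbreviate
$$p_k=\sqrt{\omega_j}\,y_{k\to j},\qquad s_j=\sum_kp_k,\qquad\delta_k=\delta_{k\to j},$$
and set
$$\mathcal E_j=\sum_{k\ne l}p_kp_l(\delta_k+\delta_l)^2,\qquad T_{jk}=p_k(s_j-p_k)\delta_k^2=(\pi_{k\to j}-\nu_{j\to k})\,\delta_k^2 .$$
Then $\mathcal E(\delta)=\sum_j\mathcal E_j+4\sum_e\nu_e\delta_e^2$, so it suffices to bound $\sum_{j,k}T_{jk}$.

Nodes with $s_j^2<\eta$ contribute at most $2\eta m$ in total, and we discard them. The others have $\sqrt\eta\le s_j\le1$. Let $\rho=1-\theta$, and let $H\ge1$ be a parameter to be fixed below.

*Nodes without a dominant edge.* Suppose $p_k\le(1-\rho/2)(s_j-p_k)$ for all $k$. Expanding the squares gives
$$\mathcal E_j=2\sum_kp_k(s_j-2p_k)\delta_k^2+2\Big(\sum_kp_k\delta_k\Big)^2\ge\rho\sum_kT_{jk}.$$
We call such a node a *root*.

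*Nodes with a dominant edge.* Otherwise, fix a neighbor $i$ with $p_i>(1-\rho/2)(s_j-p_i)$. In particular, $s_j-p_i\le2p_i$. For $k\ne i$, write
$$T_{jk}=p_kp_i\delta_k^2+\sum_{l\ne k,i}p_kp_l\delta_k^2 .$$
In the first term, use $\delta_k^2\le(1+1/H)\delta_i^2+(1+H)(\delta_k+\delta_i)^2$. In the second, use $2\delta_k=(\delta_k+\delta_l)+(\delta_k+\delta_i)-(\delta_l+\delta_i)$ and $\sum_{l\ne i}p_l\le2p_i$. This gives
$$\sum_{k\ne i}T_{jk}\le(1+1/H)\,T_{ji}+CH\,\mathcal E_j. \tag{6}$$

Let $e=(i\to j)$ and $\zeta=\rho^2/8$. If $d_e\ge\zeta y_e$, then $T_{ji}\le\nu_e\delta_e^2/\zeta$, and we again call $j$ a root. Otherwise we call $i$ the *parent* of $j$.

*The parent relation is a shallow forest.* Let $i$ be the parent of $j$, and put
$$\vartheta=\sqrt{\omega_i\omega_j}/w_e,\qquad a=\sqrt{\omega_i}\,Y_e,\qquad\bar a=\sqrt{\omega_j}\,Y_{\bar e}=s_j-p_i .$$
Lemma 2(a) gives $\vartheta\le1-\rho$. The inequalities $d_e<\zeta y_e$ and $d_{\bar e}\ge0$ give $(1-\zeta)p_i\le\vartheta a$ and $s_i\ge a+\vartheta\bar a$. Hence
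$$a-\bar a\ge\Big(\frac{1-\zeta}{1-\rho}-\frac1{1-\rho/2}\Big)p_i\ge\frac\rho4\,p_i,$$
and so
$$s_i-s_j\ge(1-\vartheta)(a-\bar a)-\zeta p_i\ge\frac{\rho^2}8p_i\ge\frac{\rho^2}{24}s_j .$$
Thus the parent relation defines a forest on the remaining nodes. Choose $H=O(L)$ to be an upper bound on its height.

*Summing over the forest.* Let $U_j$ be the sum of $T_{jk}$ over all neighbors $k$ other than the parent of $j$, if there is one. For a root, we have shown that $U_j\le CH(\mathcal E_j+\sum_k\nu_{k\to j}\delta_k^2)$.

If $j$ has parent $i$, then $T_{ji}\le T_{ij}+\nu_{i\to j}\delta_{i\to j}^2$. Here $T_{ij}$ is a term of $U_i$, and different children use different terms. By (6), the sum $U^{(t)}$ of $U_j$ over the nodes of depth $t$ therefore satisfies
$$U^{(0)}\le CH\mathcal E(\delta),\qquad U^{(t)}\le(1+1/H)\,U^{(t-1)}+CH\,\mathcal E^{(t)},$$
where the terms $\mathcal E^{(t)}\ge0$ sum to at most $\mathcal E(\delta)$. It follows that $U^{(t)}\le CH\mathcal E(\delta)$ for all $t\le H$. Summing over $t$, and bounding the parent terms $T_{ji}$ as above, proves (5).

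*Entropy.* Let $\hat g=g+\eta$. For $x,z>0$, we have $(\sqrt x-\sqrt z)^2\le x\log(x/z)-x+z$. By stationarity,
$$\mathcal E(\sqrt{\hat g})\le\sum_{e',e}Q(e',e)\,\hat g_{e'}\log\frac{\hat g_{e'}}{\hat g_e}=\sum_e\pi_e\,((I-P)g)_e\log\hat g_e\le L\,\|(I-P)g\| .$$
Take $\delta_e=\sqrt{\hat g_e}-\sqrt{\hat g_{\bar e}}$. Reversal symmetry gives $\mathcal E(\delta)\le4\mathcal E(\sqrt{\hat g})$. Since $g_e-2g_{\bar e}\le2\delta_e^2+\eta$, the lemma follows from (5). ∎

### 4.3 A lower bound for all schedules

We now show that the messages which a successful schedule updates rarely can carry only a small load. This holds for the loads of every feasible state $u$, whether or not that schedule visits $u$.

**Lemma 5.** *Take any schedule that reaches error $\eta$ from $J$. Let $N_e$ be one plus the number of its updates of $e$ and $\bar e$. Then, for all $N\ge1$,*
$$\sum_{e:\,N_e\le N}\pi_e\le CL^3N\hat S. \tag{7}$$
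*Consequently,*
$$\sum_e\pi_e\le CL^3D\hat S,\qquad\sum_e\sqrt{\pi_e}\le C\sqrt{L^4W\hat S}. \tag{8}$$

*Proof.* Let $Z$ be the set of messages with $N_e\le N$ and $y_e,y_{\bar e}\ge2\eta$. Every other message in (7) has load at most $C\eta$, so it suffices to bound $\pi(Z)$.

Run the schedule from $u$, one update at a time, moving the updated message linearly to its new value. This gives feasible states $v^t$ for $t\in[0,T]$. The progress $\varphi^t_e=(u_e-v^t_e)/y_e$ is nondecreasing, starts at $0$, and ends at $1/2$ or more for $e\in Z$. By Lemma 3, $(I-P)\varphi^t\le\nu/\pi$ coordinatewise.

*Smoothing the progress.* Since $\pi$ is positive and stationary, every communicating class of $P$ is closed. We restrict to the classes that meet $Z$, whose union is closed under reversal, and extend functions by zero elsewhere.

Let $\sigma=c/L^3$ for a small constant $c$. Let $K$ be the diagonal matrix with entries $\sigma$ on $Z$ and $0$ elsewhere, and put
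$$\Gamma=(I-P+K)^{-1},\qquad R=\Gamma K,\qquad\lambda^t=R\varphi^t .$$
The matrix $\Gamma$ exists and is nonnegative, and $\pi K\Gamma=\pi$. The matrix $R$ is stochastic, and its rows are supported on $Z$. Thus $\lambda^t$ is nondecreasing, with values in $[0,1]$.

By reversal symmetry, $P$ is self-adjoint for the symmetric bilinear form
$$[g,g']=\sum_e\pi_e\,g_e\,g'_{\bar e}.$$
So are $K$ and $\Gamma$. The identity $[\Gamma1_e,1_{\bar e}]=[1_e,\Gamma1_{\bar e}]$ then gives $R(e,e)=R(\bar e,\bar e)$.

*Energy bound.* Let $z^t=(I-P)\lambda^t=K(\varphi^t-\lambda^t)$. Then
$$z^t=K\Gamma(I-P)\varphi^t\le\tilde\nu,\qquad\text{where }\ \tilde\nu=K\Gamma(\nu/\pi)\ge0\ \text{ and }\ \|\tilde\nu\|\le\sum_e\nu_e .$$
As $z^t$ has mean zero, $\|z^t\|\le2\sum_e\nu_e$. Self-adjointness gives
$$\int_0^T[z^t,\dot\lambda^t]\,dt=\tfrac12[z^T,\lambda^T]\ge-\sum_e\nu_e .$$
Using $|z^t|\le2\tilde\nu-z^t$, we obtain
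$$\sigma\sum_{e\in Z}\pi_e\int_0^T|\varphi^t_e-\lambda^t_e|\,d\lambda^t_{\bar e}\le3\sum_e\nu_e\le CS. \tag{9}$$

*Most edges advance in both directions together.* Let
$$o_e=\sum_{e'}\big(R(e,e')-2R(\bar e,e')\big)_+,$$
and call $e\in Z$ *good* if $o_e\le1/16$.

For $e'\in Z$, the function $(I-P)R1_{e'}=K(1_{e'}-R1_{e'})$ has mean zero and can be positive only at $e'$. Its norm is therefore at most $2\sigma\pi_{e'}$. Applying Lemma 4 to each $R1_{e'}$ and summing gives
$$\sum_e\pi_eo_e\le CL^3\sigma\,\pi(Z)+C\eta m^2 .$$
By the choice of $\sigma$, the good messages have total load at least $\pi(Z)/2-C\eta m^2$.

*Each good message costs energy.* Let $e$ be good. Then
$$R(e,e)\le2R(\bar e,e)+\tfrac1{16}\le2\big(1-R(e,e)\big)+\tfrac1{16},$$
so $R(e,e)\le11/16$. Define a measure on time by
$$d\mathfrak m=\sum_{e'\ne e}\min\{R(e,e'),\,2R(\bar e,e')\}\,d\varphi^t_{e'} .$$
Its total mass is at least $\frac12(1-\frac{11}{16}-\frac1{16})=\frac18$. It is dominated by both $d\lambda_e$ and $2\,d\lambda_{\bar e}$, and it vanishes while $e$ is being updated.

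The remaining time consists of at most $N$ intervals, on each of which $\varphi_e$ is constant. In each interval, the times with $|\varphi_e-\lambda_e|\le1/(32N)$ have $d\lambda_e$-measure at most $1/(16N)$. So $|\varphi_e-\lambda_e|>1/(32N)$ on a set of $\mathfrak m$-measure at least $1/16$, and
$$\int_0^T|\varphi_e^t-\lambda_e^t|\,d\lambda^t_{\bar e}\ge\frac1{1024N}.$$
Substituting in (9) gives $\pi(Z)\le CL^3NS+C\eta m^2$, which proves (7).

*Consequences.* A schedule of least depth has $N_e\le2D$ for all $e$, which gives the first bound in (8).

A schedule of least work has $\sum_eN_e\le2W$. Apply (7) to the $O(L)$ dyadic ranges of $N_e$ up to $1/\eta$, and use $\pi_e\le C$ for larger $N_e$. This gives $\sum_e\pi_e/N_e\le CL^4\hat S$, and the second bound follows by Cauchy–Schwarz. ∎

### 4.4 Progress under relaxation

**Lemma 6.** *There is $\Lambda^*=O(L^5W+L^3qD)$ such that any epoch of length at least $\Lambda^*$, starting at $u$ and ending at $u'$, satisfies*
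$$S(u')\le\tfrac12\big(S(u)+\eta m^2\big)\qquad\text{and}\qquad u'\le F(u)+\eta .$$
*The same holds for the batch version, with $p$ in place of $q$.*

*Proof.* We use the error flow of $u$. Let $\tau=c_1\hat S/(L^4W)$ for a small constant $c_1$, and call a message *active* when its priority exceeds $\tau$. An active message stays active until it is updated. The threshold $\tau$ appears only in the analysis.

*There are few active updates.* Throughout the epoch, $A_e\le y_e+\eta\theta_e$, so $A_eA_{\bar e}/\theta_e\le C(\pi_e+\eta)$. An active message therefore has
$$r_e/A_e\ge\min\Big\{\kappa,\ c\sqrt{\tau/(\pi_e+\eta)}\Big\}.$$
The quantity $A_e-r_e$ lies in $[\eta\theta_e,C\theta_e]$ and changes only when $e$ is updated. Such an update raises its logarithm by at least $r_e/A_e$. By (8), the number of active updates is at most
$$CL\sum_e\Big(\ell^3+\sqrt{(\pi_e+\eta)/\tau}\Big)=O(L^5W).$$

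*Checkpoints.* Place a checkpoint at the start of the epoch, and after every $(q+1)$-th update of an inactive message. Each such update is an inversion for every active message. Hence a message that is active at one checkpoint is updated by the next.

In the batch version, place checkpoints at the start and after each round that updates an inactive message. Such a round updates all active messages, so the same property holds.

Let $C_1$ be a large constant. For suitable $\Lambda^*$, the epoch contains at least $C_1L^3D$ intervals between checkpoints.

A message that is inactive at the first checkpoint has $r_e\le\kappa(r_e+\eta\theta_e)$, and so $r_e\le\eta$. All other messages are updated during the epoch. This proves $u'\le F(u)+\eta$.

*Active messages.* If $e$ is active at a checkpoint with state $v$, its value drops by at least $r_e(v)$ by the next checkpoint. Its total drop is at most $y_e$. Averaging over the intervals and using (8), we find a checkpoint state $v$ with
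$$\sum_{e\text{ active}}w_ey_{\bar e}\,r_e(v)\le\frac{\sum_e\pi_e}{C_1L^3D}\le\frac{C\hat S}{C_1}. \tag{10}$$

*Inactive messages.* At this checkpoint, put $g_e=(u_e-F_e(v))/y_e$, so that $A_e=y_eg_e+\eta\theta_e$. Since $F(v)\le u$ is feasible, Lemma 3 gives $\|(I-P)g\|\le CS$.

Let $e$ be inactive and of positive load. If $A_ey_{\bar e}\le4A_{\bar e}y_e$, then $\operatorname{prio}(e)\le\tau$ implies
$$w_ey_{\bar e}\,r_e(v)\le2\sqrt{\tau\pi_e}.$$
Otherwise, $r_e(v)\le\kappa A_e$ implies
$$w_ey_{\bar e}\,r_e(v)\le2\kappa w_e\,(A_ey_{\bar e}-2A_{\bar e}y_e)\le2\kappa\big(\pi_e(g_e-2g_{\bar e})_++\beta\eta\big).$$
Sum the first bound using (8), sum the second using Lemma 4, and add (10). This gives
$$S(v)\le C\sum_ew_ey_{\bar e}\,r_e(v)\le C\big(C_1^{-1}+\sqrt{c_1}+C_0^{-3}\big)\hat S .$$
Finally, Lemma 3 applied at $v$ gives $S(u')\le CS(v)$. The constants $C$ here do not depend on $c_1,C_1,C_0$, so suitable choices of these give $S(u')\le\hat S/2$. ∎

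*Proof of Theorem 1.* Call an epoch *long* if its length is at least $\Lambda^*$. Since $S\le Cm$ always, Lemma 6 shows that after $O(L)$ long epochs, every epoch starts with $S\le2\eta m^2$. It remains to turn this into a bound on the error.

Consider such a starting state $u$, and let $\zeta=C_2(\eta m^2)^{1/5}$ for a large constant $C_2$. We claim that every $e=(j\to l)$ satisfies
$$F_e(u)-u_e^*\le\theta\|y\|_\infty+m\zeta. \tag{11}$$
This is clear if $F_e(u)-u_e^*\le\zeta$, or if at most one term of $Y_e$ exceeds $\zeta$.

Suppose neither holds. Then there are distinct $k,k'\ne l$ with $y_{k\to j},y_{k'\to j}>\zeta$; in particular $\zeta\le\beta$. By (1), $f_e'(h)$ is within constant factors of $\theta_e\exp(-2h)$. So $F_e(u)-u^*_e>\zeta$ forces $\exp(-2h_e(u^*))\ge c\zeta$. Moreover,
$$h_{j\to k}(u^*)\le h_e(u^*)+\beta,\qquad h_{j\to k}(u)\ge h_{j\to k}(u^*)+\zeta .$$
It follows that $y_{j\to k}\ge c\,\theta_{jk}\zeta^2$. By Lemma 2(b) and (c),
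$$c\zeta^5\le w_{jk}\,y_{j\to k}\,d_{k\to j}\le CS\le 2C\eta m^2 .$$
This is false for large $C_2$, which proves (11).

By Lemma 6 and (11), each further epoch takes the error from $\|y\|_\infty$ to at most $\theta\|y\|_\infty+m\zeta+\eta$. After $O(L)$ more epochs, the error is at most $Cm^{7/5}\eta^{1/5}$, which is at most $\varepsilon$ for small $c_0$.

For large $C_0$, we have used at most $\ell$ long epochs. Since lengths double every $\ell$ epochs, the total length is $O(\ell\Lambda^*)$. In the batch version, this takes $O(\ell\Lambda^*/p)$ rounds. ∎

## 5 Comparison with Other Schedules

### 5.1 Results: equal accuracy

Theorem 1 compares error $\varepsilon$ with the smaller error $\eta$. This difference disappears when the fixed point is strictly stable and $\varepsilon$ is polynomially small.

**Corollary 7.** *Suppose the Jacobian $M$ of $F$ at $u^*$ has spectral radius less than one, and let $\chi=\|(I-M)^{-1}\|_\infty$. If $\varepsilon\le(Cm\chi)^{-5}$ for a large constant $C$, then Theorem 1 holds with $W=2m+W(\varepsilon)$ and $D=1+D(\varepsilon)$.*

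*Proof.* Let $z=(I-M)^{-1}\mathbf 1$. Then $\mathbf 1\le z\le\chi\mathbf 1$ and $Mz\le(1-1/\chi)z$. Concavity gives $F(u^*+y)-u^*\le My$ for $y\ge0$. Hence $D(\varepsilon)=O(\chi\log(1/\varepsilon))$ and $W(\varepsilon)\le2mD(\varepsilon)$.

Take a schedule attaining $W(\varepsilon)$ or $D(\varepsilon)$, and put one synchronous round in front of it. The result has $T=O(m\chi\log(1/\varepsilon))$ rounds, and takes every state above $u^*$ to error at most $\varepsilon$. Let $M'$ be its linearization at $u^*$.

Run this schedule from $u^*+\delta z$, where $\delta=1/(2m\chi T)$. The error vector stays below $\delta z$, so each $h_e$ stays within $1/(2T)$ of $h_e(u^*)$. Since $|(\log f_e')'|\le2$, the error after each round is at least $\exp(-1/T)$ times the value given by the linearized round. Therefore $\exp(-1)\,\delta M'z\le\varepsilon\mathbf 1$, and the assumption on $\varepsilon$ gives $M'z\le\sqrt\varepsilon\,z$.

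By concavity, $M'$ also bounds the errors from above. So nineteen repetitions of the schedule take $J$ to error at most $\varepsilon^{10}\chi\le\eta$. ∎

### 5.2 Results: general pairwise models

Consider a pairwise Markov random field with finite domains and positive factors $\psi_i,\psi_{ij}$. Its update rule is
$$\mu_{i\to j}(x_j)\propto\sum_{x_i}\psi_{ij}(x_i,x_j)\,\psi_i(x_i)\prod_{k\in N(i)\setminus\{j\}}\mu_{k\to i}(x_i).$$
We say that the model has *strengths at most $J$* if, for all edges and all values,
$$\frac{\psi_{ij}(a,x)\,\psi_{ij}(a',x')}{\psi_{ij}(a,x')\,\psi_{ij}(a',x)}\le\exp(4J_{ij}).$$
We compare positive messages by
$$\operatorname{dist}(\mu,\mu')=\frac14\max_{x,x'}\log\frac{\mu(x)\mu'(x')}{\mu(x')\mu'(x)} .$$

The *shadow* of $(G,J)$ is the Ising model with couplings $J$ and zero fields. If its $u^*$ is nonzero, then the shadow has several fixed points, so the strengths do not guarantee uniqueness. We therefore assume $u^*=0$. Since $f_e(h)\le\theta_eh$, this includes the spectral condition of Mooij and Kappen [14], that the non-backtracking matrix with weights $\theta_e$ has spectral radius less than one.

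**Theorem 8.** *Suppose the shadow of $(G,J)$ has $u^*=0$. Then every model with strengths at most $J$ has a unique fixed point. On such a model, perform one synchronous round, and then copy the updates that balanced belief propagation makes on the shadow.*

*This brings every message within distance $\varepsilon$ of the fixed point, within the bounds of Theorem 1. In those bounds, $W(\eta)$ and $D(\eta)$ may be replaced by the least work and the least depth of a schedule that guarantees distance $\eta/2$ for all such models and all positive initial messages.*

*Proof.* We use a contraction estimate of the kind introduced in [10]; see [5] for its hyperbolic form. Consider two runs in which the messages entering the update of $e$ have distances summing to at most $h$. We claim that the two outputs have distance at most $f_e(h)$.

After scaling, the ratio $\varrho$ between the two products of incoming messages takes values in $[\exp(-2h),\exp(2h)]$. For values $x,x'$, the quotient in the definition of the output distance is $\mathbb E_p\varrho/\mathbb E_{p'}\varrho$. Here $p$ and $p'$ are distributions whose odds for any event differ by a factor of at most $\exp(4J_e)$.

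This quotient is linear-fractional in $\varrho$. It is therefore largest when $\varrho$ equals $\exp(2h)$ on some set and $\exp(-2h)$ elsewhere. If that set or its complement is empty, the quotient is $1$. Otherwise, write the log-odds of the set under $p$ and $p'$ as $2(s+a)$ and $2(s-a)$, with $|a|\le J_e$. The quotient is then
$$\frac{\cosh(2s+2h)+\cosh(2a+2h)}{\cosh(2s+2h)+\cosh(2a-2h)}\le\frac{\cosh^2(J_e+h)}{\cosh^2(J_e-h)}=\exp(4f_e(h)),$$
which proves the claim.

A fixed point $\mu^*$ exists by Brouwer's theorem. After the first round, $\operatorname{dist}(\mu_e,\mu_e^*)\le J_e$. By the claim and induction, this distance remains at most the shadow message $u_e$ under any common schedule. This gives uniqueness and, with Theorem 1, the upper bound.

Finally, the shadow itself has strengths at most $J$, and there the distance equals $u_e/2$. So every schedule with the stated guarantee has work at least $W(\eta)$ and depth at least $D(\eta)$. ∎

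### 5.3 Results: residual and synchronous schedules

**Theorem 9.** *Fix $\alpha\in(0,1)$ and $\beta=\operatorname{artanh}2^{-\alpha}$. There are ferromagnetic Ising models with $\Theta(n)$ edges and maximum degree four on which balanced belief propagation with exact priorities reaches error $n^{-2}$ in $O(n\log^7n)$ updates. To reach the same error, exact residual belief propagation needs $\Omega(n^{2-\alpha})$ updates, and synchronous belief propagation needs $\Omega(n^2)$.*

*Proof. Construction.* Let $n$ be a large power of two. Take a *core* $K_4$ with $\theta_e=(1-1/n)/2$. Join one core node by an edge to the root of a complete binary tree with $n$ leaves. Give this edge and the tree edges $\theta_e=\theta=2^{-\alpha}$. All fields are zero.

*Upper bound.* An inward sweep sets all messages directed towards the core to zero. Each round on the core then shrinks its largest message by a factor of $1-1/n$. After $O(n\log n)$ such rounds, an outward sweep finishes. Thus $u^*=0$, and $W,D=O(n\log n)$. Now apply Theorem 1 with $q=1$.

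*The core is slow.* Let $s$ be the sum of the twelve core messages in a feasible state. Each core message is at least a constant times each of its core inputs. Since non-backtracking walks on $K_4$ connect all directed edges, each core message is at least $cs$.

Each core message feeds exactly two others, and $f_e(h)\ge\theta_e(h-h^3/3)$. So the core residuals sum to at most $s/n+Cs^3$. A synchronous round preserves a constant fraction of $s$, and lowers $s$ by at most $C/n^2$ once $s\le1/n$. The synchronous schedule therefore takes $\Omega(n)$ rounds, and $\Omega(n^2)$ updates.

*Residual scheduling keeps revisiting the tree.* Call a moment *quiet* if $s\le1/n$ and the next update is in the core. At a quiet moment, all residuals in the graph are at most $C/n^2$.

Let $x$ be the field $h_e$ of the message from the core into the tree. A single update preserves a constant fraction of $s$, so $x\ge c/n$ at the first quiet moment. Between consecutive quiet moments, $x$ drops by at most $C/n^2$. At the last quiet moment before error $n^{-2}$ is reached, $x\le C/n^2$.

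At the first quiet moment, every inward message is at most the sum of the residuals behind it, which is at most $C/n$. Induction away from the core gives the same bound for outward messages. From then on, all relevant slopes $f_e'$ in the tree are at least $\theta(1-C/n^2)$.

Between any two quiet moments, an outward message therefore drops by at least $\theta(1-C/n^2)$ times the drop of its outward input, minus $C/n^2$. If $x$ drops by $\Delta$, then the message into each leaf drops by at least
$$c\,n^{-\alpha}\Delta-C/n^2 .$$
So each of these $n$ messages is updated whenever $x$ drops by a large constant times $n^{\alpha-2}$. This happens in $\Omega(n^{1-\alpha})$ disjoint intervals. ∎

The proof is unaffected by constant-factor changes in the residuals. It therefore also covers residuals measured in the $L^2$ norm of normalized messages, as in [1].

## 6 Discussion

For ferromagnetic models, there is essentially no trade-off between saving updates and running in parallel. One local priority rule comes close to both optima on every graph, and a relaxed scheduler adds only $\tilde O(qD)$ updates. The residual alone does not achieve this, because it ignores how much the reverse message is changing.

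The results have several limits. The constants depend on $\beta$, the logarithmic factors are not optimized, and we have not tested the rule experimentally. The comparison is with schedules of ordinary belief propagation updates, and at criticality it keeps the polynomial change in accuracy. The relaxed bound assumes the fairness property of Section 3.1, which we do not establish for any particular concurrent data structure.

Two questions seem most worth pursuing. The first is whether a single priority formula, without epochs or a threshold, has the same guarantee. The second is whether the guarantee for general pairwise models can adapt to the actual factors and evidence, as it does for ferromagnets.
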